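# Resistive Network Loss Minimization: A Direct Proof of Uniqueness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimizing the transmission loss in a resistive network is a nonconvex optimal power flow (OPF) problem. Tan, Cai and Lou showed that its solution is unique in radial networks using duality and the Poincaré–Hopf Index Theorem, and a shorter route goes through an exact convex relaxation. We give a one-paragraph proof that needs neither: the root mean square of two distinct optimal voltage profiles would be feasible and have a smaller loss. The proof applies to every feasible problem on a connected network, radial or mesh, with positive voltage bounds, at least one demand bus, and no lower bounds on the power injections. Line capacities and nonuniform voltage bounds are allowed.**

## I. Introduction

The Optimal Power Flow (OPF) problem selects the operating point of a power network that has the least cost or loss under the circuit laws and the equipment limits [1]. It is nonconvex, and much of what is known about its global optimum comes from convex relaxations [2], [3]. Tan, Cai and Lou [4] studied loss minimization in a purely resistive network under load over-satisfaction, meaning that the power injections are bounded only from above. Their main result [4, Theorem 1] is that the optimal voltage profile of a radial network is unique. Their proof starts from a zero duality gap and shows that some voltage limit binds. It then carries out Gaussian elimination on the Hessian of the Lagrangian along the branches of the tree, and concludes with a consequence of a generalized Poincaré–Hopf theorem [5].

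The simplest earlier approach that we know of uses a second-order cone programming (SOCP) relaxation. One proves that the relaxation is exact and then applies exactness to the average of two relaxed optimal solutions. The authors in [6] argued in this way for radial AC networks. The authors in [7] obtained uniqueness for resistive networks that have a substation with a fixed voltage. The authors in [8] removed the substation, assuming uniform voltage upper bounds, a positive loss and no line limits. These models differ from that of [4], but the approach can be adapted to it using the exactness result in [4, Lemma 1], and it then covers mesh networks too.

In this paper, we compare two optimal solutions directly through their root mean square. This device is classical in the calculus of variations, where it is due to Benguria [9] and is known as hidden convexity. It was used for a direct uniqueness proof in [10], and a discrete form appears in [11, Proposition 4.1]. In optimization, the same convexity in the squared variables underlies the exact relaxation of quadratic programs whose off-diagonal coefficients have one sign [12], which was applied to power flow in [13] (see also [14]). We claim no novelty for the device. Our observation is that it can be applied to the power sent into a single line, and that this one inequality handles the objective and all the nonlinear constraints of [4] together.

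The contributions are as follows:

1) We prove [4, Theorem 1] in one paragraph, with no relaxation, duality, differentiation or auxiliary lemma. The proof covers every feasible problem on a connected network with positive voltage bounds and a demand bus.
2) In a separate short argument, we prove the fixed-point uniqueness on which the local algorithm of [4] relies. It holds on a connected network with positive voltage bounds if the nodal multipliers are not all equal, or if there is a demand bus and some fixed point is feasible.

## II. System Model and Problem Formulation

We use the model of [4]. The network is a connected graph with buses $\mathcal N=\{1,\dots,N\}$, $N\ge2$, and a set $\mathcal E$ of undirected lines. Line $(i,j)$ has conductance $G_{ij}=G_{ji}>0$, and $\Omega_i$ is the set of neighbors of bus $i$. For a voltage profile $\mathbf V=(V_i)_{i\in\mathcal N}$, the power that bus $i$ sends into line $(i,j)$ is

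$$P_{ij}(\mathbf V)=G_{ij}\,(V_i^2-V_iV_j). \tag{1}$$

The injection at bus $i$ is $\sum_{j\in\Omega_i}P_{ij}(\mathbf V)$, and the loss on line $(i,j)$ is $P_{ij}(\mathbf V)+P_{ji}(\mathbf V)=G_{ij}(V_i-V_j)^2$. The total loss is therefore

$$f(\mathbf V)=\sum_{i\in\mathcal N}\sum_{j\in\Omega_i}P_{ij}(\mathbf V)=\sum_{(i,j)\in\mathcal E}G_{ij}(V_i-V_j)^2 .$$

The resistive network OPF is

$$\begin{array}{ll}
\text{minimize} & f(\mathbf V)\\
\text{subject to} & \sum_{j\in\Omega_i}P_{ij}(\mathbf V)\le \bar p_i\quad \forall i\in\mathcal N,\\
& P_{ij}(\mathbf V)+P_{ji}(\mathbf V)\le c_{ij}\quad \forall (i,j)\in\mathcal E,\\
& \underline V_i\le V_i\le \overline V_i\quad \forall i\in\mathcal N,\\
\text{variables:} & \mathbf V.
\end{array}\tag{2}$$

This is problem (3) of [4] with the objective $\mathbf V^T\mathbf G\mathbf V$, where $\mathbf G$ is the conductance matrix. That is the objective for which uniqueness is stated there. Bus $i$ is a *demand bus* if $\bar p_i<0$. We assume $0<\underline V_i\le\overline V_i<\infty$ for all $i$. Zero lower bounds are treated in Remark 2.

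## III. Uniqueness Characterization

Two small examples explain the choice of average and the hypothesis of the theorem.

*Example 1:* Consider two buses with $G_{12}=1$, $\bar p_1=6$, $\bar p_2=-2$, $c_{12}=4$ and both voltages in $[1,6]$. The profiles $(3,1)$ and $(6,5)$ are feasible. Their arithmetic mean $(4.5,3)$ is infeasible, because bus 1 injects $6.75$. Their root mean square $(\sqrt{22.5},\sqrt{13})$ is feasible, with injections of about $5.40$ and $-4.10$.

*Example 2:* Change $\bar p_2$ in Example 1 to a positive number, so that there is no demand bus. Every profile $(t,t)$ with $1\le t\le6$ is then feasible and has zero loss. Some hypothesis must therefore exclude this case. The proof in [4] excludes it by assuming a demand bus (see the proof of Lemma 3 there), and we do the same.

We now state and prove the main result.

**Theorem 1:** *Suppose that the network is connected and has a demand bus, and that (2) is feasible. Then (2) has exactly one optimal solution. In particular, this holds for radial networks.*

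*Proof:* An optimal solution exists by compactness. Its loss is positive, since zero loss makes every $P_{ij}$ vanish and leaves the demand unserved. Suppose that $\mathbf U\ne\mathbf V$ are both optimal. They are not proportional, because $f(\mathbf U)=f(\mathbf V)>0$ and $f(t\mathbf V)=t^2f(\mathbf V)$. By connectivity, some line $(k,l)$ therefore has $U_k/V_k\neq U_l/V_l$. Let

$$Z_i=\sqrt{\tfrac12\,(U_i^2+V_i^2)}\qquad\forall i\in\mathcal N.$$

The Cauchy–Schwarz inequality gives $Z_iZ_j\ge\frac12(U_iU_j+V_iV_j)$, strictly for $(i,j)=(k,l)$. Hence, by (1),

$$P_{ij}(\mathbf Z)\le\tfrac12\big(P_{ij}(\mathbf U)+P_{ij}(\mathbf V)\big)\qquad\forall i\in\mathcal N,\ j\in\Omega_i, \tag{3}$$

strictly for $(i,j)=(k,l)$. Each injection, each line loss and the objective is a sum of terms $P_{ij}$, and $Z_i$ lies between $U_i$ and $V_i$. Thus $\mathbf Z$ is feasible and $f(\mathbf Z)<\frac12\big(f(\mathbf U)+f(\mathbf V)\big)=f(\mathbf V)$, a contradiction. ■

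The following remarks extend Theorem 1 and are not needed for its proof.

*Remark 1:* The demand bus is used only to make the optimal loss positive. If the optimal loss is zero, the optimal solutions are the feasible constant profiles. Consequently, a feasible problem (2) has more than one optimal solution if and only if $\bar p_i\ge0$ for all $i$ and $\max_i\underline V_i<\min_i\overline V_i$.

*Remark 2:* Theorem 1 remains true if $\underline V_i\ge 0$ and $\overline V_i>0$ for all $i$, because optimal solutions are still positive. Suppose that an optimal $\mathbf V$ has zero entries. Raise all of them to an $\epsilon>0$ that is smaller than every positive $V_j$ and every $\overline V_j$. The injections at the raised buses change from zero to nonpositive values, and no other injection or line loss increases. Since $\mathbf V\ne\mathbf 0$, some line joins a raised bus to an unraised one, and its loss strictly decreases. This contradicts optimality.

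*Remark 3:* By (3), Theorem 1 also holds with any additional upper bounds on nonnegative linear combinations of the $P_{ij}$, provided that the problem stays feasible. Line flow limits $P_{ij}(\mathbf V)\le\overline P_{ij}$ are an example.

### A. Further Discussions

When adapted to (2), the relaxation approach of [6]–[8] has five steps:

1) Introduce the variables $W_{ii}=V_i^2$ and $W_{ij}=V_iV_j$, and show that (2) is equivalent to a problem with the constraints $W_{ij}^2=W_{ii}W_{jj}$.
2) Relax these equalities to inequalities, and check that the new problem is convex.
3) Prove that every relaxed optimum satisfies the equalities, and deduce that the optima of (2) give relaxed optima.
4) Apply this to the average of two optima, and solve the resulting equations to find that their voltage ratio is the same at both ends of every line.
5) Use connectivity, and show that the common ratio is one.

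Our proof keeps the last step and replaces the first four by inequality (3). The two proofs rest on the same convexity, since $Z_i^2$ is the diagonal entry of the average in step 4. The saving comes from observing that $\mathbf Z$ is already feasible for (2), so no second optimization problem has to be defined or analyzed. On the other hand, the results in [7], [8] allow lower bounds on the injections under further assumptions. Inequality (3) does not preserve such bounds, and they are absent from the model of [4].

## IV. Local Algorithms

The convergence proof of Algorithm 1 in [4] uses uniqueness in a second form, namely for the fixed point of a voltage update. This form also has a short proof. Fix multipliers $\lambda_i\ge0$ for the buses and $\mu_{ij}=\mu_{ji}\ge0$ for the lines, and let

$$a_{ij}=\Big(1+\frac{\lambda_i+\lambda_j}{2}+\mu_{ij}\Big)G_{ij},\qquad d_i=\sum_{j\in\Omega_i}(1+\lambda_i+\mu_{ij})G_{ij}.$$

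Up to an additive constant, the partial Lagrangian of (2) is

$$L(\mathbf V)=\sum_{i\in\mathcal N}d_iV_i^2-2\sum_{(i,j)\in\mathcal E}a_{ij}V_iV_j .$$

Let $B_{ij}=a_{ij}/d_i$ for $j\in\Omega_i$, and $B_{ij}=0$ otherwise. Minimizing $L$ over $V_i\in[\underline V_i,\overline V_i]$ with the other voltages fixed gives the $i$th entry of the update

$$\mathbf T(\mathbf V)=\max\big\{\underline{\mathbf V},\ \min\{\overline{\mathbf V},\ \mathbf B\mathbf V\}\big\}.$$

**Theorem 2:** *Let the network be connected and the voltage bounds positive. Suppose that either (a) the $\lambda_i$ are not all equal, or (b) there is a demand bus and some fixed point of $\mathbf T$ is feasible for (2). Then $\mathbf T$ has exactly one fixed point. It is the unique minimizer of $L$ over the box $[\underline{\mathbf V},\overline{\mathbf V}]$, and the iteration $\mathbf V(k+1)=\mathbf T(\mathbf V(k))$ converges to it from every point of the box.*

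Case (b) is the situation considered in [4], where the multipliers are dual optimal and the solution of (2) is a fixed point. The proof is in the Appendix.

## V. Conclusions

We proved that a feasible loss minimization OPF has a unique solution on any connected resistive network with positive voltage bounds, a demand bus and load over-satisfaction. This includes the radial network theorem of Tan, Cai and Lou. The proof applies the Cauchy–Schwarz inequality once, to the power sent into each line, and uses the network topology only through connectivity.

## VI. Appendix

### A. Proof of Theorem 2

We use the maximal ratio argument familiar from Perron–Frobenius theory. The summation step and the monotone iteration follow the proofs of Lemma 3 and Theorem 2 in [4], and are given in full.

A minimizer of $L$ over the box exists, and every minimizer is a fixed point of $\mathbf T$. Suppose that $\mathbf U\ne\mathbf V$ are fixed points, labeled so that $t=\max_iU_i/V_i>1$. At a bus $i$ that attains this maximum, we have $\underline V_i\le V_i<U_i\le\overline V_i$. The definition of $\mathbf T$ then gives $U_i\le(\mathbf B\mathbf U)_i$ and $V_i\ge(\mathbf B\mathbf V)_i$, so that

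$$U_i\le(\mathbf B\mathbf U)_i\le t\,(\mathbf B\mathbf V)_i\le tV_i=U_i .$$

Equality holds throughout, so $(\mathbf B\mathbf V)_i=V_i$ and every neighbor of $i$ also attains the maximum. By connectivity, $\mathbf U=t\mathbf V$ and $\mathbf B\mathbf V=\mathbf V$. The latter equation reads $d_i=\sum_{j\in\Omega_i}a_{ij}V_j/V_i$. Summing over $i$ and using $\sum_id_i=2\sum_{(i,j)\in\mathcal E}a_{ij}$, we obtain

$$\sum_{(i,j)\in\mathcal E}a_{ij}\,\frac{(V_i-V_j)^2}{V_iV_j}=0 .$$

Thus any two distinct fixed points are both constant profiles.

In case (b), the feasible fixed point is not constant because it serves a demand, so there is no other fixed point. In case (a), the equation $\mathbf B\mathbf V=\mathbf V$ with $\mathbf V$ constant gives $\sum_{j\in\Omega_i}G_{ij}(\lambda_i-\lambda_j)=0$ for all $i$. Every neighbor of a bus with maximal $\lambda_i$ then has the same multiplier, so all the $\lambda_i$ are equal, a contradiction. The fixed point is therefore unique in both cases, and so is the minimizer of $L$.

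Finally, $\mathbf T$ is continuous and order preserving, and it maps the box into itself. The iterates from $\underline{\mathbf V}$ increase and those from $\overline{\mathbf V}$ decrease, so both sequences converge to the unique fixed point. The iterates from any other point of the box lie between these two sequences. ■
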